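# A Klee–Minty Cube for Adaptively Tuned Magnetic Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks how much magnetic mirror descent (MMD) can gain, as a Nash equilibrium solver, from adapting its stepsize, temperature, and magnet to the game. We consider negative entropy MMD with exact action values in zero-sum matrix games, with bounded hyperparameters shared by both players, and ask for guarantees that hold at every iterate. We construct games, of size polylogarithmic in the horizon, that are hard for all such schedules at once, including schedules chosen with full knowledge of the payoffs. We show that: 1) With a uniform magnet and a specified initial policy, every schedule has a late iterate $t$ with exploitability $\tilde\Omega(t^{-1/3})$, which is polynomially worse than CFR; 2) With magnets that are arbitrary geometric mixtures of recent iterates and the uniform policy, every schedule has a late iterate with exploitability $\tilde\Omega(t^{-1/2})$; 3) Schedules fixed in advance attain both exponents in every matrix game.

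## 1 Introduction

This work concerns the limits of tuning magnetic mirror descent (MMD) in two-player zero-sum games. Sokota et al. (2023) prove that MMD with a fixed temperature converges linearly to a quantal response equilibrium (QRE). To approach Nash equilibria, they either anneal the temperature, with a schedule tuned to each game, or let the magnet trail the iterates. In their experiments, both variants keep pace with counterfactual regret minimization (CFR) (Zinkevich et al., 2007). They leave open the analysis of both variants, as well as the design of a mechanism that adapts the stepsize, temperature, and magnet.

A lower bound that fixes the hyperparameters and then picks a hard game says nothing about such a mechanism, which could slow down at the one place where that game is hard. We reverse the quantifiers. For each $d$, we construct one game with $O(d^2)$ actions that is hard for every bounded, shared schedule with uniform or trailing magnets. The game contains a Klee–Minty cube. We show that a run whose iterates all have low exploitability must walk along the edges of the cube and spend time on each. The resulting worst-case rates, up to logarithmic factors, are as follows.

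| Magnet | Final iterate, known horizon (upper bound) | Every iterate, schedule fixed in advance (upper bound) | Every iterate, schedule knows the game (lower bound) |
|---|---|---|---|
| Uniform | $T^{-1/2}$ | $t^{-1/3}$ | $t^{-1/3}$ |
| Trailing | $T^{-1}$ | $t^{-1/2}$ | $t^{-1/2}$ |

The $t^{-1/3}$ lower bound holds from the uniform initial policy under the stepsize condition of Sokota et al., and from a mildly tilted initial policy without it. Thus, in these classes, adaptivity does not improve the worst-case exponent. In particular, annealing toward a uniform magnet cannot reproduce CFR's $t^{-1/2}$ guarantee.

## 2 Background

Sections 2.1, 2.2, and 3.1 suffice to read the results, and Section 3.3 explains them informally. Proofs are in the appendices.

### 2.1 Problem Setting and Solution Concepts

A game is a matrix $A$ with at most $n\ge2$ rows and columns. Unless noted otherwise, its entries lie in $[-1,1]$. The row player minimizes $x^\top Ay$ and the column player maximizes it. A joint policy $z=(x,y)$ has action values $q(z)=(-Ay,A^\top x)$ and exploitability
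$$\operatorname{gap}(z)=\max_{y'}x^\top Ay'-\min_{x'}x'^\top Ay .$$
Superscripts index coordinates and subscripts index time. Normalization is per player, and KL divergences are summed over players. The QRE at temperature $1/b$ is the unique joint policy $p_b\propto e^{b\,q(p_b)}$.

### 2.2 Schedules

With the negative entropy mirror map, MMD performs the update
$$z_{t+1}\propto\big[z_t\,\rho_t^{\alpha_t\eta_t}\,e^{\eta_tq(z_t)}\big]^{\lambda_t},\qquad\lambda_t=\frac1{1+\alpha_t\eta_t}.\tag{1}$$
On a matrix game, both behavioral-form and sequence-form MMD reduce to (1).

**Definition 2.1.** A *schedule* consists of stepsizes $\eta_t>0$, temperatures $\alpha_t\ge0$, and exponents $\omega_{t,r}\ge0$ with $\sum_{r\le t}\omega_{t,r}\le1$, all shared by the two players. Its magnets are $\rho_t\propto\prod_{r\le t}z_r^{\omega_{t,r}}$. For $M\ge2$, we say that

- the schedule is *$M$-bounded* if $\eta_t,\alpha_t\le M$ for all $t$;
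- its magnets are *uniform* if every $\omega_{t,r}$ is zero;
- its magnets are *$M$-trailing* if $\sum_{r<t/M}\omega_{t,r}\le Mt^{-6}$ for all $t$.

Uniform magnets are trailing. So are magnets that are reset to the current iterate at least once per doubling of $t$. For suitable $M$, so is the moving magnet $\rho_{t+1}\propto\rho_t^{1-\tilde\eta_t}z_{t+1}^{\tilde\eta_t}$ of Sokota et al., with a constant rate or with any rates $\tilde\eta_t\ge t^{-0.9}$. A statement about all schedules covers every adaptive or randomized rule for producing one.

### 2.3 Connection between MMD and Weighted Averages

Suppose that $z_1$ is uniform. Unrolling (1) gives $\log z_t=\sum_{r<t}K_{t,r}\,q(z_r)$ up to normalization, where $0\le K_{t,r}\le\eta_r$ depends only on the schedule. Since $q$ is linear,
$$z_t\propto e^{\beta_tq(\bar z_t)},\qquad\beta_t=\sum_{r<t}K_{t,r},\qquad\bar z_t=\frac1{\beta_t}\sum_{r<t}K_{t,r}z_r.\tag{2}$$
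Each iterate is therefore a logit response to an average of earlier iterates. For $M$-bounded schedules, $\beta_t\le Mt$.

## 3 Construction and Theory

### 3.1 Lower and Upper Bounds

Section 3.2 defines a game $A_d$ with $O(d^2)$ actions per player. It also defines a joint policy $z^\circ$ whose probabilities are within a constant factor of uniform. Neither depends on the schedule.

**Theorem 3.1.** *Fix $M\ge2$ and let $d$ be sufficiently large. Run MMD on $A_d$ from $z^\circ$, using any $M$-bounded schedule with uniform magnets. Then*
$$\operatorname{gap}(z_t)>d^{-16}\,t^{-1/3}\quad\text{for some }t\in[2^{d/2},2^{21d}].$$
*If $\eta_t\le M\alpha_t$ for all $t$, the same holds from the uniform initial policy.*

**Theorem 3.2.** *Fix $M\ge2$ and let $d$ be sufficiently large. Run MMD on $A_d$ from the uniform policy, using any $M$-bounded schedule with $M$-trailing magnets. Then*
$$\operatorname{gap}(z_t)>d^{-16}\,t^{-1/2}\quad\text{for some }t\in[2^{d/2},2^{21d}].$$

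In both theorems $d=\Theta(\log t)$. They therefore exclude guarantees of the form $\operatorname{poly}(n)\,t^{-1/3-\xi}$ and $\operatorname{poly}(n)\,t^{-1/2-\xi}$, respectively, for every $\xi>0$. In contrast, CFR's average policy on $A_d$ has exploitability $O(d/\sqrt t)$ at every $t$. Both exponents are tight.

**Theorem 3.3.** *For each $n$, there are two $64$-bounded schedules with the following guarantees, for every game with at most $n$ actions per player and every $t\ge1$.*

1. *The first has uniform magnets and $\eta_t=\alpha_t$. From any initial policy within a constant factor of uniform, $\operatorname{gap}(z_t)=O(t^{-1/3}\log^{4/3}n)$.*
2. *The second has $64$-trailing magnets. From the uniform policy, $\operatorname{gap}(z_t)=O(t^{-1/2}\log^{3/2}n)$.*

**Remark 3.4.** The lower bounds concern guarantees for every iterate. They do not apply to the best iterate, or to the final iterate at a known horizon. The first column of rates in the table follows by holding $b$ fixed in inequalities (12) and (13) below.

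### 3.2 The Game

Set $B=2^d$ and $\delta=1/(100B)$. For $0\le j\le d$, set
$$w_j=2^{-j}d^{-7},\qquad c_j=(d+1-j)\,d^5w_j,\qquad\text{so that}\qquad c_j-\sum_{i>j}c_i\ge d^5w_j.\tag{3}$$
The game has three components.

**The cube.** Write points of $\mathbb R^{d+2}$ as $u=(u^{\mathsf p},u^0,\dots,u^d)$, and put $u^{d+1}=0$. The row actions are the vectors $e_{\mathsf p},\pm e_0,\dots,\pm e_d$. Their convex hull is $\mathcal U=\{u:u^{\mathsf p}\ge0,\ \|u\|_1\le1\}$. The column actions are the zero function and the affine *constraints*
$$\begin{aligned}
L_j(u)&=u^j-u^{j-1}&&(1\le j\le d+1),\\
R_j(u)&=u^j+u^{j-1}-w_{j-1}&&(1\le j\le d),\\
P(u)&=u^{\mathsf p}-u^0-\tfrac14.
\end{aligned}$$
Row action $a$ and column action $g$ give payoff $g(a)-\delta\ell(a)$, where
$$\ell(u)=u^{\mathsf p}-c_0u^0+\sum_{j\ge1}c_ju^j .$$

**The thermometer.** The row player has one action. The column player chooses among the payoffs $0$ and $-2^{-i}$ for $0\le i\le7d$.

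**Matching pennies.** The players choose $a,a'\in\{\pm1\}$, and the payoff is $aa'$.

In the game $\mathcal G_d$, each player picks one action in every component, and the payoffs are added. The payoffs lie in $[-4,4]$, and we set $A_d=\mathcal G_d/4$. The policy $z^\circ$ is the product policy that is uniform except for the row player's penny, which has probabilities proportional to $e^a$. From a product policy, MMD runs on the three components separately, and exploitability is the sum of the three exploitabilities.

Both lower bounds come from the following speed limit. For $\mu\in\{1/3,1/2\}$, define
$$\gamma_t=4d^{-16}t^{-\mu},\qquad T_0=B^{1/2},\qquad T_1=(4d^{-8}/\delta)^{1/\mu},\qquad T_2=B^{21}.$$
Note that $t\le T_1$ if and only if $\gamma_t\ge\delta/d^8$.

**Proposition 3.5.** *Fix $M\ge2$ and let $d$ be sufficiently large. Run MMD on $\mathcal G_d$ from the uniform policy or from $z^\circ$, using an $M$-bounded schedule with $M$-trailing magnets. If $\operatorname{gap}(z_t)\le\gamma_t$ for all $t\in[T_0,T_2]$, then*
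$$\sum_{T_0\le t\le T_1}\eta_t\gamma_t\ge B/d^{22}.$$

### 3.3 Summary of the Argument

This section is informal and ignores powers of $d$. In the cube, the row player solves a linear program and the column player looks for violated constraints. The objective presses each $u^j$ against one of two walls, so that $u^j=\min(u^{j-1},w_{j-1}-u^{j-1})$. As $u^0$ moves from $0$ to $w_0$, these equations trace a path with $2^d$ edges. The coordinate $u^{\mathsf p}$ is a piston that pushes $u^0$ forward once $\beta_t$ reaches about $B$. The thermometer forces $\beta_t$ to grow.

The row player stays feasible only if the column player keeps playing a wall at every level. By (2), the column player plays only walls that are nearly tight at the row player's *average* point. An average of feasible points lies on an edge only if almost all of those points do. Turning a corner therefore requires rebuilding the average from new iterates, which costs about $B$ units of stepsize.

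At accuracy $\gamma$, about $1/\gamma$ corners are visible. For $\gamma\approx1/B$, a constant stepsize thus needs $B^2$ iterations. With a uniform magnet, matching pennies forces the typical stepsize down to $1/B$, and $B^3$ iterations are needed.

Moving magnets complicate this picture because they can mix averages from different times. We handle them by using only convex potentials, which mixing cannot raise above their previous maximum.

## 4 Related Work

**Annealed Regularization in Games** Cen et al. (2021) and Sokota et al. (2023) prove linear rates at a fixed temperature, which give Nash guarantees at a known horizon. Park et al. (2023) and Cai et al. (2023) obtain guarantees at every iterate by tracking a moving QRE, and our proof of Theorem 3.3 follows that plan. Its second schedule is a variant of the extragradient method (Korpelevich, 1976). Cai et al. (2025) report a rate of $\tilde O(t^{-1/4})$ for diminishing regularization and ask whether more aggressive schedules improve it. Our results determine how far they can for MMD, within the classes of Definition 2.1. The limitation is specific to the algorithm: Cai et al. (2025) attain $O(t^{-1}\log n)$ by playing arithmetic averages. Fiegel et al. (2026) anneal a log-barrier instead of entropy, under bandit feedback.

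**Slow Last Iterates** Cai et al. (2024) show that optimistic multiplicative weights with a constant stepsize has no uniform last-iterate rate on $2\times2$ games. The idea that a lagging average causes overshoot is theirs. Chizat (2024) identifies a related trade-off between entropic error and annealing speed for Sinkhorn's algorithm. In contrast to these works, we fix the instance before the schedule. Our use of matching pennies builds on the divergence argument of Bailey and Piliouras (2018).

**Long Regularization Paths** Our polytope is a variant of the cube of Klee and Minty (1972), built from folds like those of Ben-Tal and Nemirovski (2001). Related constructions give exponentially complex regularization paths (Gärtner et al., 2012; Mairal and Yu, 2012) and central paths (Deza et al., 2008; Allamigeon et al., 2018). Those results concern the path, or methods that stay near it. We assume only low exploitability and deduce that MMD must visit the edges.

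## 5 Conclusion

We constructed small matrix games on which bounded, shared MMD schedules cannot maintain exploitability below $\tilde\Theta(t^{-1/3})$ with a uniform magnet (from the stated initial policies), or below $\tilde\Theta(t^{-1/2})$ with trailing magnets. Schedules that ignore the payoffs match both exponents. Adaptive tuning may well help on typical games, but within these classes it cannot improve the worst-case exponent. Appendix E lists open questions.

# Appendices

## A Supporting Lemmas

Throughout Appendices A and B, the hypotheses of Proposition 3.5 hold. Implied constants depend only on $M$, and $d$ is large in terms of $M$.

### A.1 Geometry of the Cube

Let $G(u)=\max_gg(u)\ge0$, where $g$ ranges over the column actions of the cube. Call $u\in\mathcal U$ *$\epsilon$-feasible* if $G(u)\le\epsilon$. The constraints satisfy
$$\begin{aligned}
-u^j&=L_{j+1}+\dots+L_{d+1}&&(0\le j\le d),\\
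u^j-w_j&=\tfrac12(L_j+R_j)&&(1\le j\le d),\\
u^j-w_j&=R_{j+1}+L_{j+2}+\dots+L_{d+1}&&(0\le j<d).
\end{aligned}\tag{4}$$
Hence every $\epsilon$-feasible point has
$$-(d+1)\epsilon\le u^j\le w_j+(d+1)\epsilon\qquad(0\le j\le d).\tag{5}$$

A *scale* is a number $h\in[d^6\delta,B^{-1/4}]$. Given a scale, put $\epsilon=h/d^3$ and let $k$ be the largest index with $w_k\ge h$. Then $1\le k<d$. An *edge* is an affine function
$$\Sigma=-(g_0+g_1+\dots+g_k),\qquad g_0=P,\quad g_j\in\{L_j,R_j\}.$$
A point $u$ is *$h$-tight* if $\Sigma(u)\le h$ for some edge $\Sigma$.

**Lemma A.1.** *Let $\Sigma$ be an edge and let $u,u'$ be $\epsilon$-feasible. Then $\sum_{j\le k}|g_j(u)|\le\Sigma(u)+2d\epsilon$. If $\Sigma(u),\Sigma(u')\le9h$, then $u^{\mathsf p}\ge1/8$ and $|u^0-u'^0|=O(h)$.*

*Proof.* The first claim holds because $|g_j|\le-g_j+2\epsilon$. If $\Sigma(u)\le9h$, it gives $|P(u)|=O(h)$, so $u^{\mathsf p}\ge1/8$ by (5). For $1\le j\le k$,
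$$|u^{j-1}-u'^{j-1}|\le|u^j-u'^j|+|g_j(u)|+|g_j(u')|.$$
Sum over $j$, and note that $|u^k-u'^k|=O(h)$ by (5) and $w_k<2h$. ∎

A *test* $\tau$ consists of a level $j(\tau)\in\{0,\dots,k\}$, a direction $v_\tau$, and a set $\mathcal C_\tau$ of constraints. The tests are the following.

| Level | $v_\tau$ | $\mathcal C_\tau$ |
|---|---|---|
| $0$ | $-e_0-\dots-e_l$, for $0\le l\le d$ | $P,\ L_{l+1}$ |
| $j\ge1$ | $e_j$ | $L_j,\ R_j,\ R_{j+1}$ |
| $j\ge1$ | $e_j-e_{j+1}-\dots-e_l$, for $j<l\le d$ | $L_j,\ R_j,\ L_{l+1}$ |

Each level has at most $d+1$ tests. The *slack* of $\tau$ is the concave function $\sigma_\tau(u)=\min_{g\in\mathcal C_\tau}(-g(u))$.

**Lemma A.2.**

1. *Along $v_\tau$, each constraint in $\mathcal C_\tau$ has derivative $1$, and every other constraint has derivative at most $0$. Moreover, $\ell(v_\tau)\ge d^5w_{j(\tau)}$.*
2. *If $u$ is not $h$-tight and $u^0\ge h$, then some test has $\sigma_\tau(u)\ge h/(d+1)^2$.*

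*Proof.* Part 1 follows by inspection and from (3). For part 2, put $\sigma=h/(d+1)$. Since $u$ is not tight, either $-P(u)\ge\sigma$, or some $1\le j\le k$ has $-L_j(u),-R_j(u)\ge\sigma$. Consider the tests of that level, and the last constraint listed for each. By (4), these constraints sum to $-u^0$ in the first case and to $\frac12(L_j+R_j)$ in the second. The sum is at most $-\sigma$, so one of them is at most $-\sigma/(d+1)$. ∎

### A.2 Consequences of Low Exploitability

Equation (2) applies to the cube and the thermometer, since both start from uniform policies.

**Lemma A.3.** *For $t\in[T_0,T_2]$, we have $\beta_t\ge\min\{B^7,1/(d^2\gamma_t)\}\ge1$.*

*Proof.* Let $b=\max(\beta_t,1)$ and suppose that $b\le B^7$. Choose $0\le i\le7d$ with $1/(2b)<2^{-i}\le1/b$. The thermometer action with payoff $-2^{-i}$ has probability at least $e^{-1}/(7d+2)$. Thus $\gamma_t\ge1/(2e(7d+2)b)\ge1/(d^2b)$. This forces $b>1$, so $b=\beta_t$. ∎

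In the cube, let $u_t$ and $\bar u_t$ be the mean row actions under $z_t$ and $\bar z_t$. Let $y_t^g$ be the probability of column action $g$, and define
$$\bar g_t=\sum_gy_t^g\,g,\qquad f_t=\delta\nabla\ell-\nabla\bar g_t,\qquad\theta_t=\sum_{r<t}K_{t,r}f_r.$$
By (2), $x_t^a\propto e^{\langle\theta_t,a\rangle}$ and $y_t^g\propto e^{\beta_tg(\bar u_t)}$. Since the zero function is a column action,
$$y_t^g\le e^{\beta_tg(\bar u_t)}.\tag{6}$$
Let $u_*=(\frac14+w_0,w_0,0,\dots,0)$, which is $0$-feasible. Call a time $t\in[T_0,T_2]$ *good* for the scale $h$ if $d^6(\gamma_t+\delta)\le h$.

**Lemma A.4.**

1. *For every $t$, if $u_t^{\mathsf p}\ge1/8$, then $\beta_t\ge100B$.*
2. *For $t\in[T_0,T_2]$, we have $\|u_t-u_*\|_\infty=O(\gamma_t/\delta)$.*
3. *If $t$ is good, then $u_t$ and $\bar u_t$ are $\epsilon$-feasible. Moreover, $|f_t^j|\le\epsilon$ and $|\theta_t^j|=O(d)(w_j+d\epsilon)$ for $0\le j\le d$.*

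*Proof.* Let $N=e^{\theta_t^{\mathsf p}}+\sum_{j=0}^d2\cosh\theta_t^j$. Then $u_t^{\mathsf p}=e^{\theta_t^{\mathsf p}}/N$ and $u_t^j=2\sinh(\theta_t^j)/N$.

(1) No constraint decreases in $u^{\mathsf p}$, so $\theta_t^{\mathsf p}\le\delta\beta_t$. If $\beta_t<100B$, then $u_t^{\mathsf p}\le e/(2d+2)<1/8$.

For the other parts, the exploitability bound in the cube reads
$$G(u_t)-\bar g_t(u)+\delta\big(\ell(u)-\ell(u_t)\big)\le\gamma_t\qquad\text{for all }u\in\mathcal U.\tag{7}$$

(2) Write $G=G(u_t)$ and $\Delta=w_0-u_t^0+(d+1)G$. By (5), $\Delta\ge0$. For $j\ge1$, the identity $u^j=w_0-u^0+R_1+L_2+\dots+L_j$ and (5) give $-(d+1)G\le u_t^j\le\Delta$. Since $\sum_{j\ge1}c_j\le c_0\le1/4$,
$$\ell(u_*)-\ell(u_t)=-P(u_t)+(1-c_0)(w_0-u_t^0)-\sum_{j\ge1}c_ju_t^j\ \ge\ \big(G-P(u_t)\big)+\frac\Delta2-(d+2)G.$$
Taking $u=u_*$ in (7) gives $G/2+\delta(G-P(u_t))+\delta\Delta/2\le\gamma_t$. All three terms are nonnegative, and the claim follows.

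(3) Put $\chi=\gamma_t+2\delta$. Since $|\ell|\le1$ on $\mathcal U$ and $G(0)=0$, inequality (7) gives $G(u_t)\le\chi$ and $\bar g_t\ge-\chi$ on $\mathcal U$.

Given $u\in\mathcal U$, let $u'=-\frac13(0,u^0,\dots,u^d)\in\mathcal U$. The point $\frac14u+\frac34u'=\frac14u^{\mathsf p}e_{\mathsf p}$ is $0$-feasible, so $\bar g_t(u)\le-3\bar g_t(u')\le3\chi$. Evaluating $\bar g_t$ at $\pm e_j$ now gives $|f_t^j|\le\delta+2\chi\le\epsilon$. Since $y_t$ is a logit response to $\bar u_t$, Lemma A.3 gives
$$G(\bar u_t)\le\bar g_t(\bar u_t)+\log(2d+3)/\beta_t\le\epsilon .$$

Finally, (5) and $P(u_t)\le\epsilon$ give $\|u_t\|_1\le1/2$. From $\cosh\le1+|\sinh|$ we get $N\le2(d+1)+N/2$. Hence $|\theta_t^j|\le N|u_t^j|/2\le2(d+1)|u_t^j|$, and (5) finishes the proof. ∎

### A.3 A Maximum Principle

Define the *step* $Z_t=(1,u_t,f_t)$ and the *state*
$$X_t=\sum_{r<t}K_{t,r}Z_r=(\beta_t,\ \beta_t\bar u_t,\ \theta_t).$$
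With $X_t^+=X_t+\eta_tZ_t$, update (1) becomes
$$X_{t+1}=\lambda_tX_t^++(1-\lambda_t)\sum_{r\le t}\omega_{t,r}X_r.\tag{8}$$

**Lemma A.5.** *Let $\Psi$ be convex and positively homogeneous, with $\Psi(Z_r)\le B^2$ for all $r$. Let $t\ge s\ge B/M$ be integers, and let $C,a_i\ge0$. Suppose that*

- *$\Psi(X_i)\le C$ for $s/M\le i\le s$, and*
- *$\Psi(X_i^+)\le\max\{C,\Psi(X_i)\}+a_i$ for $s\le i<t$.*

*Then $\Psi(X_r)\le C+\sum_{s\le i<t}a_i+\delta$ for all $s/M\le r\le t$.*

*Proof.* Let $\bar\Psi_i$ be the maximum of $C$ and the values $\Psi(X_r)$ for $s/M\le r\le i$. The weights in (8) sum to at most one. The states with $r<i/M$ have total weight at most $Mi^{-6}$, and each satisfies $\Psi(X_r)\le MiB^2$. Therefore $\bar\Psi_{i+1}\le\bar\Psi_i+a_i+M^2B^2i^{-5}$. The last terms sum to $O(B^{-2})\le\delta$. ∎

## B Proof of Proposition 3.5

The main lemma says that a tight state has a tight predecessor at a nearby point, at least $B$ units of stepsize earlier, unless the run was already near that edge when the scale became relevant.

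**Lemma B.1.** *Fix a scale $h$ and an integer $s\ge B/M$ such that all times in $[s/M,T_2]$ are good. Let $t\in[s/M,T_2]$, and let $\Sigma$ be an edge with $\Sigma(\bar u_t)\le h$. Suppose that $\bar u_t^0\ge w_0/4$. Then there is a time $r$ with $\Sigma(\bar u_r)\le9h$ such that either*

- *(a) $s/M\le r\le\min(s,t)$; or*
- *(b) $\bar u_r$ is $h$-tight, and there is a time $r'$ with $s\le r<r'<t$, $\ \Sigma(u_{r'})\le2h$, and $\sum_{i=r}^{r'}\eta_i\ge B$.*

*Proof.* If $t\le s$, take $r=t$. Otherwise, we may assume that $\Sigma(\bar u_i)>9h$ for all $i\in[s/M,s]$, and we prove (b).

For $X=(\beta,\beta\bar u,\theta)$ and each test $\tau$, define
$$\begin{aligned}
\Lambda(X)&=\beta\,(2h-\Sigma(\bar u)),\qquad\Gamma(X)=\beta\,(3h-\Sigma(\bar u)),\\
\varphi_\tau(u)&=8h-\Sigma(u)-\frac1{d+1}\sum_{\tau'\ne\tau}\sigma_{\tau'}(u),\\
\Phi_\tau(X)&=\beta\,\varphi_\tau(\bar u)-\frac{18h}{\delta d^5w_{j(\tau)}}\langle v_\tau,\theta\rangle,\qquad\Phi=\max_\tau\Phi_\tau.
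\end{aligned}$$
The functions $\Lambda$ and $\Gamma$ are linear in $X$. Each $\varphi_\tau$ is convex, so $\Phi_\tau$ and $\Phi$ are convex and positively homogeneous. On every step $Z_r$, these functions are $O(dB)\le B^2$, so Lemma A.5 applies to them.

We record two estimates. If $u$ is $\epsilon$-feasible, a test of level $j$ has $-\epsilon\le\sigma_\tau(u)\le|g_j(u)|$. Lemma A.1 then gives
$$6h-2\Sigma(u)\le\varphi_\tau(u)\le8.5h-\Sigma(u)\le9h.\tag{9}$$
If $i$ is good and $X\in\{X_i,X_i^+\}$, then $\bar u$ is $\epsilon$-feasible. Lemma A.4(3) and $w_{j(\tau)}\ge h$ also give $|\langle v_\tau,\theta\rangle|=O(d\,w_{j(\tau)})$. Therefore
$$|\Phi_\tau(X)-\beta\varphi_\tau(\bar u)|=O(hB/d^4).\tag{10}$$

*Step 1: $\Gamma$ becomes large.* We have $\Lambda(X_i)\le0$ for $i\in[s/M,s]$, while $\Lambda(X_t)\ge h\beta_t>\delta$. By Lemma A.5 with $C=0$, some $r'\in[s,t)$ has
$$\Lambda(X_{r'}^+)>\max\{0,\Lambda(X_{r'})\}.$$
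Then $\Lambda(Z_{r'})>0$, which means $\Sigma(u_{r'})<2h$. Lemmas A.1 and A.4(1) give $\beta_{r'}\ge100B$. Hence
$$\Gamma(X_{r'}^+)\ge\Lambda(X_{r'}^+)+h\beta_{r'}\ge100hB.$$

*Step 2: $\Phi$ stays small until a tight state occurs.* Let $r$ be the first time in $[s,r']$ at which $\bar u_r$ is $h$-tight and $\Sigma(\bar u_r)\le9h$. If there is none, set $r=r'$. We claim that
$$\Phi(X_i^+)\le\max\{10hB,\ \Phi(X_i)\}\qquad(s\le i<r).$$

Write $X_i^+=(\beta^+,\beta^+\bar u^+,\theta^+)$. Suppose that $\Phi(X_i^+)>10hB$, and let $\tau$ attain the maximum at $X_i^+$. By (9) and (10), $\beta^+>B$ and $\Sigma(\bar u^+)<8.5h$. Thus $\|\bar u^+-\bar u_i\|_1\le2M/B=O(\delta)$, and so $\Sigma(\bar u_i)\le9h$.

By the choice of $r$, the point $\bar u_i$ is not $h$-tight. By Lemma A.1, $\bar u_i^0\ge w_0/4-O(h)\ge h$. Lemma A.2(2) therefore gives a test $\tau'$ with $\sigma_{\tau'}(\bar u_i)\ge h/(d+1)^2$. Now $\varphi_\tau-\varphi_{\tau'}=(\sigma_\tau-\sigma_{\tau'})/(d+1)$ and $\Phi_\tau(X_i^+)\ge\Phi_{\tau'}(X_i^+)$. Using (10) and $\beta^+>B$, we obtain
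$$\sigma_\tau(\bar u_i)\ge\frac h{(d+1)^2}-O(h/d^3)-O(\delta)\ge\epsilon\ge d^3\delta.$$

Since $\beta_i\ge B/2$, inequality (6) shows that $y_i^g\le e^{-d^3/200}$ for each $g\in\mathcal C_\tau$. By Lemma A.2(1),
$$\langle v_\tau,f_i\rangle\ge\delta d^5w_{j(\tau)}-3e^{-d^3/200}\ge\tfrac12\delta d^5w_{j(\tau)}.$$
Together with (9), this gives $\Phi_\tau(Z_i)\le9h-9h=0$. By subadditivity,
$$\Phi(X_i^+)=\Phi_\tau(X_i^+)\le\Phi_\tau(X_i)+\eta_i\Phi_\tau(Z_i)\le\Phi(X_i),$$
which proves the claim.

For $i\in[s/M,s]$, inequalities (9) and (10) give $\Phi(X_i)\le10hB$. Lemma A.5 then yields $\Phi(X_i)\le10hB+\delta$ for all $i\in[s/M,r]$. By (10) and the first inequality in (9), $\Gamma(X_i)\le6hB$ for these $i$.

*Step 3: $\Gamma$ grows slowly.* At good times, $\Gamma(Z_i)=3h-\Sigma(u_i)\le4h$. Lemma A.5, started at time $r$, gives
$$100hB\le\Gamma(X_{r'}^+)\le6hB+4h\sum_{i=r}^{r'}\eta_i+\delta.$$
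Thus $\sum_{i=r}^{r'}\eta_i\ge B>M$. In particular $r<r'$, so $\bar u_r$ is $h$-tight and $\Sigma(\bar u_r)\le9h$. ∎

**Proof of Proposition 3.5.** We follow tight states backward in time, from the end of the path toward its start.

*Scales.* Let $h_m=2\cdot16^md^6\delta$. Let $s_m$ be the least integer $s\ge B/M$ with $d^6(\gamma_{s/M}+\delta)\le h_m$, and put $s_{-1}=T_2$. These times are nonincreasing in $m$, and $s_0=O(B^3)$. Let $m^*$ be the first index with $s_{m^*}=\lceil B/M\rceil$. For $0\le m\le m^*$,
$$h_m=O(d^6)(\gamma_i+\delta)\qquad\text{for all }i\le s_{m-1}.\tag{11}$$
This is immediate for $m=0$, and follows from the minimality of $s_{m-1}$ otherwise. In particular, $h_{m^*}=O(d^6B^{-1/3})$, so each of $h_0,\dots,h_{m^*}$ is a scale.

*The last state.* For $i\in[B^6,T_2]$, Lemma A.4(2) gives $\|u_i-u_*\|_\infty=O(\delta)$. By Lemma A.3, $\beta_{T_2}\ge B^7$, so the earlier iterates have total weight $O(\delta)$ in $\bar u_{T_2}$. Hence $\|\bar u_{T_2}-u_*\|_\infty=O(\delta)$. Since $P,R_1,L_2,\dots,L_d$ vanish at $u_*$, the point $\bar u_{T_2}$ is $h_0$-tight.

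*The walk.* We maintain a pair $(t,m)$ such that $s_m/M\le t\le s_{m-1}$ and $\bar u_t$ is $h_m$-tight, starting from $(T_2,0)$. Call $\bar u_t^0$ the *position*. While the position is at least $w_0/4$, apply Lemma B.1 with $h=h_m$ and $s=s_m$.

- In case (b), move to $(r,m)$.
- In case (a), move to $(r,m+1)$. Dropping the last four constraints of $\Sigma$ gives an edge at scale $16h$ and raises its value at $\bar u_r$ by at most $4\epsilon$. So $\bar u_r$ is $h_{m+1}$-tight.

Case (a) cannot occur when $m=m^*$. It would give $\bar u_r^{\mathsf p}\ge1/8$ by Lemma A.1, hence $\beta_i\ge100B$ for some $i<r\le\lceil B/M\rceil$ by Lemma A.4(1). This contradicts $\beta_i\le Mi$. Every move lowers $t$ or raises $m$, so the walk ends, at a position below $w_0/4$.

*Counting.* By Lemma A.1, a move changes the position by $O(h_m)$. The moves of type (a) contribute $O(h_{m^*})=o(w_0)$ in total. Therefore the moves of type (b) that start at a position at most $w_0/2$ satisfy $\sum h_m=\Omega(w_0)$.

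For each such move, Lemma A.1 gives $u_{r'}^0\le w_0/2+O(h_m)$. Lemma A.4(2) then gives $\gamma_{r'}=\Omega(\delta w_0)\ge\delta/d^8$, so $r'\le T_1$. The intervals $[r,r']$ of these moves are thus disjoint subsets of $[T_0,T_1]$, on which $\delta\le d^8\gamma_i$. By (11), each of these moves satisfies
$$Bh_m\le h_m\sum_{i=r}^{r'}\eta_i=O(d^{14})\sum_{i=r}^{r'}\eta_i\gamma_i.$$
Summing over the moves gives $\sum_{T_0\le i\le T_1}\eta_i\gamma_i=\Omega(B/d^{21})\ge B/d^{22}$. ∎

## C Proofs of Theorems 3.1 and 3.2

MMD on $A_d$ with parameters $(\eta_t,\alpha_t)$ is MMD on $\mathcal G_d$ with parameters $(\eta_t/4,4\alpha_t)$. We therefore work on $\mathcal G_d$, with $M$ replaced by $4M$. If the conclusion of either theorem fails, then $\operatorname{gap}(z_t)\le\gamma_t$ on $[T_0,T_2]$ for the corresponding $\mu$. Let $I=\{i_0,\dots,i_1\}$ be the integers in $[T_0,T_1]$. By Proposition 3.5,
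$$S:=\sum_{t\in I}\eta_t\gamma_t\ge B/d^{22}.$$

**Proof of Theorem 3.2.** With $\mu=1/2$, we have $S=O(d^{-16}T_1^{1/2})=O(B/d^{24})$, a contradiction. ∎

**Proof of Theorem 3.1.** Let $\mu=1/3$. We first show that
$$\sum_{t\in I}\eta_t^2=O\Big(T_0+\sum_{t\in I}\log\frac1{\lambda_t}\Big).\tag{$*$}$$
If $\eta_t\le M\alpha_t$, this holds from either initial policy, because $\eta_t^2\le M\eta_t\alpha_t=O(\log(1/\lambda_t))$.

Otherwise, the run starts from $z^\circ$. Let the two pennies have probabilities proportional to $e^{a\phi_t}$ and $e^{a'\psi_t}$. Then $(\phi_1,\psi_1)=(1,0)$ and
$$(\phi_{t+1},\psi_{t+1})=\lambda_t\,(\phi_t-\eta_t\tanh\psi_t,\ \ \psi_t+\eta_t\tanh\phi_t).$$
The exploitability of this component is $|\tanh\phi_t|+|\tanh\psi_t|$.

Let $E=\log\cosh\phi+\log\cosh\psi$. The step inside the parentheses is orthogonal to $\nabla E$, so by convexity it does not decrease $E$. For $t\in I$, the exploitability is at most $1/2$, so $|\phi_t|,|\psi_t|\le1$ and $\tanh^2\phi_t+\tanh^2\psi_t\ge E_t$. By Taylor's theorem, the step then multiplies $E$ by at least $1+\frac12\eta_t^2\operatorname{sech}^2(1+M)\ge e^{c\eta_t^2}$, where $c>0$ depends only on $M$. Scaling by $\lambda_t$ multiplies $E$ by at least $\lambda_t^2$, because $x\mapsto\log\cosh\sqrt x$ is concave. Hence
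$$1\ge E_{i_1+1}\ge E_1\exp\Big(c\sum_{t\in I}\eta_t^2\Big)\prod_{t\le i_1}\lambda_t^2.$$
Since $\lambda_t\ge1/(1+M^2)$, this proves $(*)$.

With uniform magnets, $\beta_{t+1}=\lambda_t(\beta_t+\eta_t)$. Thus $\log(1/\lambda_t)\le\log(\beta_t/\beta_{t+1})+\eta_t/\beta_t$. Telescoping and using Lemma A.3 gives
$$\sum_{t\in I}\log\frac1{\lambda_t}\le\log(Mi_0)+d^2S.$$
As $S\ge T_0$, inequality $(*)$ becomes $\sum_I\eta_t^2=O(d^2S)$. By Cauchy–Schwarz, $S^2\le O(d^2S)\sum_I\gamma_t^2$. Therefore
$$S=O(d^2)\sum_{t\in I}\gamma_t^2=O(d^{-30}T_1^{1/3})=O(B/d^{38}),$$
a contradiction. ∎

## D Proof of Theorem 3.3

Let $\nu=2\log n+4$. We use throughout that $q$ is linear and skew-symmetric.

**Lemma D.1.** *For every interior joint policy $z$ and all $b'\ge b\ge1$,*
$$\mathrm{KL}(p_{b'},z)+b'^{-2}\le e^{3\nu(b'-b)}\big(\mathrm{KL}(p_b,z)+b^{-2}\big).$$

*Proof.* Up to a constant per player, $p=p_b$ solves $\log p=b\,q(p)$. On the tangent space, the Jacobian of this equation is positive definite plus skew-symmetric, so $p$ is smooth in $b$. Let $\xi=\partial_b\log p$, so that $\dot p=p\,\xi$. Differentiating gives $\xi=q(p)+b\,q(\dot p)$, up to constants. Pairing with $\dot p$ gives
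$$\sum p\,\xi^2=\frac1b\sum p\,\xi\log p,$$
where the sums run over the actions of both players.

For each player, $-\log p$ exceeds $x$ with probability at most $ne^{-x}$, so $\sum p\log^2p\le\nu^2$. By Cauchy–Schwarz, $\sum p\,\xi^2\le\nu^2/b^2$. Each player's part of $\dot p$ therefore has $\ell_1$ norm at most $\nu/b$. Since $\xi$ has mean zero, $\|\xi\|_\infty\le2+2\nu$.

Let $l=\log(p/z)$ and $F(l)=l+e^{-l}-1$, so that $V:=\mathrm{KL}(p,z)=\sum p\,F(l)$. We have $|l|\le\sqrt{2F(l)}+F(l)$, because $2F(l)\ge l^2$ for $l\le0$ and $2F(l)\ge(1-e^{-l})^2$ for $l\ge0$. Hence
$$\dot V=\sum p\,\xi\,l\le\frac\nu b\sqrt{2V}+(2+2\nu)V\le3\nu\,(V+b^{-2}).$$
Grönwall's inequality finishes the proof. ∎

**Lemma D.2.** *Let $b_1=1$, and let $\zeta_1,\zeta_2,\dots$ be interior joint policies with $\zeta_1$ within a constant factor of uniform. Suppose that, for some $\kappa_i\in[0,1]$,*
$$\mathrm{KL}(p_{b_i},\zeta_{i+1})\le(1-\kappa_i)\,\mathrm{KL}(p_{b_i},\zeta_i),\qquad0\le b_{i+1}-b_i\le\frac{\kappa_i}{8\nu}.$$
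*Then $\mathrm{KL}(p_{b_i},\zeta_i)=O(b_i^{-2})$ and $\operatorname{gap}(\zeta_i)=O(\nu/b_i)$.*

*Proof.* Let $D=\max\{1,\mathrm{KL}(p_1,\zeta_1)\}=O(1)$. Suppose that $\mathrm{KL}(p_{b_i},\zeta_i)\le Db_i^{-2}$. Then
$$\mathrm{KL}(p_{b_i},\zeta_{i+1})+b_i^{-2}\le(D+1)\,e^{-\kappa_i/2}\,b_i^{-2}.$$
Apply Lemma D.1, using $b_i^{-2}\le e^{2(b_{i+1}-b_i)}b_{i+1}^{-2}$ and $(3\nu+2)(b_{i+1}-b_i)\le\kappa_i/2$. This gives the same bound at $i+1$. The exploitability bound follows from Pinsker's inequality and $\operatorname{gap}(p_b)\le2b^{-1}\log n$. ∎

**Proof of Theorem 3.3(1).** Take $\eta_t=\alpha_t=1/b_t$ with $b_t=(1+\frac{t-1}{16\nu})^{1/3}$. For payoffs in $[-1,1]$, Theorem 3.4 of Sokota et al. (2023) states that one step with a uniform magnet and $\eta\le\alpha$ divides $\mathrm{KL}(p_{1/\alpha},\cdot)$ by at least $1+\eta\alpha$. With $b=b_t$, this gives
$$\mathrm{KL}(p_b,z_{t+1})\le\Big(1-\frac1{2b^2}\Big)\mathrm{KL}(p_b,z_t).\tag{12}$$
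By concavity, $b_{t+1}-b_t\le1/(48\nu b_t^2)$, so Lemma D.2 applies. ∎

**Proof of Theorem 3.3(2).** Stage $i$ consists of two iterations and uses $b=b_i=(1+\frac{i-1}{256\nu})^{1/2}$. For logits $\theta$ with policy $z\propto e^\theta$, let $Q(\theta)=q(z)-\theta/b$. The stage computes
$$\theta'=\theta+\tfrac14Q(\theta),\qquad\theta''=\theta+\tfrac1{64}\big(Q(\theta)+Q(\theta')\big).$$

Both are MMD steps with stepsize $1/(4\lambda)$, where $\lambda=1-1/(4b)$. The first has temperature $1/b$ and a uniform magnet. The second has temperature $64-4\lambda$ and magnet proportional to $z^{15/(16-\lambda)}$. Starting from $\theta=0$, all logits remain in $[-b,b]$. So $\Delta=\theta'-\theta$ satisfies $\|\Delta\|_\infty\le1/2$.

Let $z',z''$ be the new policies, let $p=p_b$, and let $J=\langle z'-z,\Delta\rangle=\mathrm{KL}(z,z')+\mathrm{KL}(z',z)$. Skew-symmetry and $\log p=b\,q(p)$ give
$$\langle z-p,Q(\theta)\rangle\le-\tfrac1b\mathrm{KL}(p,z),\qquad\langle z'-p,Q(\theta')\rangle\le0,\qquad\langle z-z',Q(\theta')\rangle=-(4-\tfrac1b)J.$$
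The three-point identity $\mathrm{KL}(p,z'')=\mathrm{KL}(p,z)+\langle z-p,\theta''-\theta\rangle+\mathrm{KL}(z,z'')$ therefore yields
$$\mathrm{KL}(p,z'')\le\Big(1-\frac1{64b}\Big)\mathrm{KL}(p,z)-\frac3{64}J+\mathrm{KL}(z,z'').$$

It remains to bound the last term. Let $W(v)$ be the divergence $\mathrm{KL}(z,\cdot)$ to the policy with logits $\theta+v$. This function is convex. The policies with logits $\theta+s\Delta$, for $s\in[0,1]$, are within a factor $e$ of one another. So are the variances of $\Delta$ under them, and these variances integrate to $J$. Hence $W(s\Delta)\le es^2J/2$ for $s\in[0,1]$. Hoeffding's lemma and Pinsker's inequality give $W(s\,q(z'-z))\le s^2J/2$. Since $\theta''-\theta=\frac{8-1/b}{64}\Delta+\frac1{64}q(z'-z)$, convexity gives
$$\mathrm{KL}(z,z'')\le\Big(\frac e{64}+\frac1{4096}\Big)J\le\frac{11}{256}J.$$
Altogether,
$$\mathrm{KL}(p_b,z'')\le\Big(1-\frac1{64b}\Big)\mathrm{KL}(p_b,z)-\frac J{256}.\tag{13}$$

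Since $b_{i+1}-b_i\le1/(512\nu b_i)$, Lemma D.2 applies to the first policy of each stage. Inequality (13) also gives $J\le256\,\mathrm{KL}(p_b,z)=O(b^{-2})$. By Pinsker's inequality, the intermediate policy satisfies $\operatorname{gap}(z')\le\operatorname{gap}(z)+O(1/b)$. ∎

## E Future Work

Our lower bounds do not cover magnets that keep substantial weight on very old iterates. Those iterates may lie far from the polytope, so estimate (10) fails for them, and we do not know whether an adaptive schedule can use them to beat $t^{-1/2}$. Other open cases include separate schedules for the two players, unbounded stepsizes, and mirror maps other than negative entropy. We have not tried to optimize the power of $d$.
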